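# The Minimax Regret of the Linear Quadratic Regulator for General Noise Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order policy gradient methods solve the linear quadratic regulator (LQR) quickly when the plant is known. When it is unknown, their performance is limited by the information in the data, which depends on the disturbance. In this work, we determine the minimax regret of LQR, up to logarithmic factors in the horizon, for every class of i.i.d. zero-mean noise densities with uniformly bounded fourth moments and uniformly Hölder continuous translations in $L^1$. The plant ranges over any compact set with nonempty interior and a known common stabilizing gain. The regret at horizon $T$ is of order $\max_{N\le T}\sqrt{N/\mathcal I_N}$ up to these factors, where $\mathcal I_N$ is the least Fisher information of an exchangeable law close to a mixture of $N$-fold product laws from the class. Certainty equivalence with independent probing attains this rate, using an estimator that is not computationally efficient. As an example, for bounded-variation densities that jump at the boundary of a bounded support in $\mathbb R^n$, the regret is polylogarithmic if the density is known, and of order $T^{(n-1)/(2n)}$ up to logarithms if it is not.

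## 1. Introduction

Learning to control an unknown system requires a compromise between regulating it and probing it. The linear quadratic regulator (LQR) is the standard setting for measuring the cost of this compromise, called the regret (Abbasi-Yadkori and Szepesvári, 2011).

For a known plant, policy optimization is well understood. Gauss–Newton updates converge globally (Hewer, 1971; Fazel et al., 2018). Valaei et al. (2025), building on Kordabad et al. (2022), give the exact Hessian in closed form and leave finite-sample curvature estimation open. Their derivation differentiates the noise density and assumes that its flux through the boundary of its support vanishes. If it does not, they smooth the density in a thin layer. This leaves the limiting Hessian unchanged, but it affects learning, because a sharp edge is very informative about the plant.

For Gaussian noise, the optimal regret is of order $\sqrt T$ and certainty equivalence attains it (Mania et al., 2019; Simchowitz and Foster, 2020; Cassel et al., 2020). Ziemann and Sandberg (2022) obtain lower bounds through the Fisher information. Logarithmic regret is possible for structured or degenerate problems (Liu, 2026; Vignola et al., 2026). For bounded noise with a known tight support, or a box of unknown size, set-membership identification can reach error $\tilde O(1/T)$ (Li et al., 2024; Xu and Li, 2024), and this is optimal (Zeng et al., 2025). These results concern particular noise models. We are not aware of an earlier characterization for a general class of unknown noise laws.

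In this paper, we give such a characterization. The idea is to smooth the noise as much as $N$ samples cannot detect, and to measure the Fisher information that remains. This has predecessors in location estimation: least informative distributions (Huber, 1964), adaptation to an unknown density (Stone, 1975; Bickel, 1982), Hellinger moduli (Donoho and Liu, 1991; Compton and Valiant, 2025), and smoothed Fisher information (Gupta et al., 2022). Here the smoothing must act on the joint law of all samples, since the learner is also learning the noise. The bounds must also cover inputs chosen by feedback.

**Contributions.** Under Assumptions 1 and 2 below: i) we determine the minimax regret for every noise class, up to logarithmic factors; ii) we show that the same quantity governs estimation of the plant and the policy gradient, and gives a finite-sample bound for the exact Hessian; and iii) we reduce this quantity to a one-sample problem for convex classes, and evaluate it for noise with nonvanishing boundary flux on an unknown support.

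**Outline.** Section 2 sets up the problem. Section 3 states the main results, Section 4 treats examples, and Section 5 concludes. The main proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $\tau_up=p(\cdot-u)$. For densities, $\mathrm{TV}(f,g)=\frac12\int|f-g|$ and $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. A density on $(\mathbb R^n)^N$ is *exchangeable* if it is invariant under permutations of its $N$ arguments. Positive constants $c,C$ may change between lines. They depend only on $Q,R$, the dimensions, and the data $\mathcal P,K_0,L,\kappa$ of Assumptions 1 and 2.

## 2. Preliminaries and Background

We consider the system
$$s_{t+1}=As_t+Ba_t+w_t,\qquad s_0=0,$$
with $s_t\in\mathbb R^n$, $a_t\in\mathbb R^m$ and stage cost $\ell(s,a)=s^\top Qs+a^\top Ra$, where $Q,R\succ0$ are known. The $w_t$ are i.i.d. with density $p$ and covariance $\Sigma_w$. The learner knows only that $(A,B)\in\mathcal P$ and $p\in\mathcal F$.

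**Assumption 1 (Plants).** The set $\mathcal P$ is compact with nonempty interior. A known gain $K_0$ satisfies $\rho(A-BK_0)<1$ on $\mathcal P$, where $\rho$ is the spectral radius.

**Assumption 2 (Noise).** The class $\mathcal F$ is nonempty. For some $L\ge1$ and $\kappa\in(0,1]$, every $p\in\mathcal F$ has mean zero, fourth moment at most $L$, and
$$\int|\tau_up-p|\le L|u|^\kappa\qquad\text{for all }u\in\mathbb R^n. \tag{1}$$

If $p$ is supported on a Lipschitz domain $\mathcal W$ and smooth up to its boundary, (1) holds with $\kappa=1$ and constant $\int_{\mathcal W}|\nabla p|+\int_{\partial\mathcal W}p\,\mathrm dS$. Thus a finite boundary flux is allowed. Gaussian and uniform laws are covered, and no symmetry or log-concavity is required.

For a stabilizing gain $K$, let $A_K=A-BK$ and
$$P_K=Q+K^\top RK+A_K^\top P_KA_K,\qquad \Sigma_K=I+A_K\Sigma_KA_K^\top .$$
We use the objective $J(K)=\operatorname{tr}P_K$, whose minimizer $K^\star$ is optimal for every zero-mean noise law. In the coordinates $\mathrm{vec}(K)$,
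$$\nabla J=2\,\mathrm{vec}\big((RK-B^\top P_KA_K)\Sigma_K\big),\qquad \nabla^2J=H+\Lambda . \tag{2}$$
Here $H=2\Sigma_K\otimes(R+B^\top P_KB)$ is the Gauss–Newton matrix, and $\Lambda$ vanishes at $K^\star$ (Valaei et al., 2025). These quantities and $K^\star$ are smooth in $(A,B)$. We write $P=P_{K^\star}$, $A_\star=A_{K^\star}$ and $G=R+B^\top PB$.

A controller chooses $a_t$ from $s_0,\dots,s_t$ and an independent random seed, and may know $T$. Its regret and the minimax regret are
$$\mathrm{Reg}_T=\mathbb E\sum_{t<T}\ell(s_t,a_t)-T\operatorname{tr}(P\Sigma_w),\qquad \mathcal R_T(\mathcal F)=\inf_{\text{controllers}}\ \sup_{\mathcal P\times\mathcal F}\mathrm{Reg}_T .$$

The next two lemmas are versions of standard facts; see Simchowitz and Foster (2020).

**Lemma 1 (Action errors).** Let $e_t=a_t+K^\star s_t$ and $\mathcal E_N=\sum_{t<N}\mathbb E|e_t|^2$. Then
$$c\min\{\mathcal E_{\lceil T/2\rceil},T\}-C\le \mathrm{Reg}_T\le C\mathcal E_T .$$

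*Proof.* See Appendix A. ∎

**Lemma 2 (Hidden directions).** Let $K$ be stabilizing, and let $v\in\mathbb R^n$ and $q\in\mathbb R^m$ be unit vectors. Consider the plants
$$(A+\delta vq^\top K,\ B+\delta vq^\top). \tag{3}$$
The gradient at $K$ changes by $-2\delta\,\mathrm{vec}(qv^\top P_KA_K\Sigma_K)$. If $K=K^\star$, the optimal gain $K_\delta$ of (3) has derivative $G^{-1}qv^\top PA_\star$ at $\delta=0$. Moreover, $A_\star$ is invertible whenever $A$ is.

*Proof.* The matrices $A_K,P_K,\Sigma_K$ do not depend on $\delta$, so (2) gives the first claim. The second follows from the implicit function theorem, since $\nabla^2J=H$ at $K^\star$. Finally, $RK^\star=B^\top PA_\star$ gives $A=(I+BR^{-1}B^\top P)A_\star$. ∎

## 3. Information and Regret for LQR

### 3.1 Learnable Fisher Information

For a density $g$ on $(\mathbb R^n)^N$ and a unit vector $v$, let $\partial_i$ denote the weak derivative along $v$ in the $i$-th argument. Set
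$$I_v(g)=4\int(\partial_1\sqrt g)^2,$$
with $I_v(g)=\infty$ if this derivative is not in $L^2$. Let $\mathcal M_N$ be the set of finite mixtures of the product densities $p^{\otimes N}$, $p\in\mathcal F$.

**Definition 1 (Learnable information).** The number $\mathcal I_N=\mathcal I_N(\mathcal F)$ is the infimum of $I_v(g)$ over unit vectors $v$ and exchangeable densities $g$ with $\mathrm{TV}(g,f)\le 1/100$ for some $f\in\mathcal M_N$. We put
$$r_N=\frac1{\sqrt{N\mathcal I_N}},\qquad \Gamma_T=\max_{N\le T}Nr_N=\max_{N\le T}\sqrt{N/\mathcal I_N}.$$

Thus $\mathcal I_N$ is the information about a shift of one sample, given the other $N-1$, in the least favorable case. The mixture represents ignorance of $p$. Passing from $f$ to $g$ removes features too rare to be observed.

Marginalization and convolution do not increase Fisher information or total variation. Hence $\mathcal I_N$ is nondecreasing. By Gaussian convolution, we may also take $g$ smooth and positive, at the cost of replacing $1/100$ by $1/50$. For a density $g$ on $\mathbb R^n$,
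$$d_H(g,\tau_{tv}g)\le \tfrac12|t|\sqrt{I_v(g)}. \tag{4}$$
The first marginal of any admissible $g$ has mass at least $0.9$ in a fixed ball. Shifting it by the diameter of that ball in (4) gives $\mathcal I_N\ge c$, and hence $\Gamma_T\le C\sqrt T$.

### 3.2 Gradient and Hessian Estimation in LQR

**Theorem 1 (Estimation).** Let Assumptions 1 and 2 hold and let $M\ge2$.

(i) From $CM\log^3M$ steps with $a_t=-K_0s_t+z_t$, where the $z_t$ are i.i.d. uniform on $[-1,1]^m$, one can estimate $(A,B)$, $\nabla J(K_0)$, $H(K_0)$ and $\nabla^2J(K_0)$ with error at most $C(r_M+1/M)$. This holds with probability at least $1-M^{-5}$ on every instance in $\mathcal P\times\mathcal F$.

(ii) Let $M\ge C$. Consider any controller, run for $N=\lfloor M/3\rfloor$ steps, with $\mathbb E\sum_{t<N}(|s_t|^2+|a_t|^2)\le C_eN$ on every instance. On some instance, any estimator of $(A,B)$ has error at least $c\,r_M/\log M$ with probability at least $1/4$. The same holds for $\nabla J(K_0)$. Here the constants also depend on $C_e$.

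*Proof.* See Appendix B for (ii) and Appendix C for (i). ∎

### 3.3 Minimax Regret in LQR

The following theorem is the main result.

**Theorem 2 (Minimax regret).** Under Assumptions 1 and 2, for all $T\ge2$,
$$c\,\frac{\Gamma_T}{\log T}-C\ \le\ \mathcal R_T(\mathcal F)\ \le\ C\,(1+\Gamma_T)\log^4T .$$
The upper bound is attained by certainty equivalence with independent probing and a fallback to $K_0$.

*Proof.* See Appendix B for the lower bound and Appendix C for the upper bound. ∎

The constants depend on $\mathcal F$ only through $L$ and $\kappa$. The class may therefore vary with $T$, which covers local minimax questions about the noise.

The rate comes from a balance. Over $N$ steps, probing with amplitude $\sigma$ costs $N\sigma^2$ and leaves a gain error of order $r_N/\sigma$, which costs $Nr_N^2/\sigma^2$. The choice $\sigma^2=r_N$ gives $Nr_N$. The lower bound shows that no feedback design of the probing signal improves on this by more than logarithmic factors.

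### 3.4 Evaluating the Information

For a set $\mathcal C$ of densities on $\mathbb R^n$, define the one-sample quantity
$$\mathcal J(\mathcal C,\varepsilon)=\inf\{I_v(g):\ |v|=1,\ d_H^2(g,p)\le\varepsilon\text{ for some }p\in\mathcal C\}.$$

**Theorem 3 (One-sample bounds).** If $\mathcal F\subseteq\mathcal C_1\cup\dots\cup\mathcal C_k$, where each $\mathcal C_j$ is a convex set of densities, then
$$\frac1{30}\min_j\mathcal J\Big(\mathcal C_j,\frac{60\log(ek)}N\Big)\le\mathcal I_N\le\mathcal J\Big(\mathcal F,\frac{10^{-4}}N\Big).$$

*Proof.* See Appendix D. ∎

**Corollary 1 (Convex classes).** If $\mathcal F$ is convex, in particular if $p$ is known, Theorem 2 holds with $\Gamma_T$ replaced by
$$\Gamma_T^\circ=\max_{N\le T}\sqrt{N/\mathcal J(\mathcal F,10^{-4}/N)} .$$

*Proof.* The upper bound in Theorem 3 gives $\Gamma^\circ_T\le\Gamma_T$. The lower bound with $k=1$ gives $\mathcal I_N\ge\mathcal J(\mathcal F,10^{-4}/N')/30$ whenever $N'=\lfloor N/(6\cdot10^5)\rfloor\ge1$. Together with $\mathcal I_N\ge c$, this yields $\Gamma_T\le C(1+\Gamma_T^\circ)$. ∎

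## 4. Analytical Examples

### 4.1 Finite Fisher information

If a fixed class contains a density with $I_v(p)<\infty$ for some $v$, then $\mathcal I_N\le I_v(p)$. The regret is then $\sqrt T$ up to logarithmic factors, as in the Gaussian case.

### 4.2 Nonvanishing boundary flux

Let $\mathcal F_L$ consist of all zero-mean densities that are supported in $\{|w|\le L\}$, take values in $\{0\}\cup[1/L,L]$, and satisfy (1) with $\kappa=1$. Their supports need not be convex or connected.

**Theorem 4.** Let Assumption 1 hold and let $L\ge L_0(n)$. For every known $p\in\mathcal F_L$, we have $\mathcal R_T(\{p\})\le C\log^4T$. For the whole class,
$$c\,\frac{T^{(n-1)/(2n)}}{\log T}-C\le\mathcal R_T(\mathcal F_L)\le C\,T^{(n-1)/(2n)}\log^5T .$$

*Proof.* By Theorem 2, it suffices to show, for large $N$, that $\mathcal I_N(\{p\})\ge cN$ and
$$c\,(N/\log N)^{1/n}\le\mathcal I_N(\mathcal F_L)\le CN^{1/n}.$$

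*A sharp edge carries information.* Let $W$ have diameter at most $C$ and volume at least $c$. For small $\varepsilon$, define the convex set of densities
$$\mathcal C_W=\Big\{p:\ \int_{W^c}p\le C\varepsilon,\ \ \int_W(1/L-p)_+\le C\varepsilon\Big\}.$$
Suppose $d_H^2(g,p)\le C\varepsilon$ with $p\in\mathcal C_W$. Then $\|\sqrt g\|_{L^2(W^c)}$ and $\|(L^{-1/2}-\sqrt g)_+\|_{L^2(W)}$ are at most $C\sqrt\varepsilon$.

The volume of $E_t=\{w\in W:w+tv\notin W\}$ is subadditive in $t$ and equals $\operatorname{vol}W$ for large $t$. So it is at least $ct$ for $t\le1$. Restricting the $L^2$ norm to $E_t$ gives
$$d_H(g,\tau_{-tv}g)\ge c\sqrt t-C\sqrt\varepsilon .$$
Take $t$ to be a large multiple of $\varepsilon$ and use (4). We obtain
$$\mathcal J(\mathcal C_W,C\varepsilon)\ge c/\varepsilon. \tag{5}$$
With $W=\{p>0\}$ and $\varepsilon=1/N$, Theorem 3 gives $\mathcal I_N(\{p\})\ge cN$.

*Covering the class.* For $p\in\mathcal F_L$ and $W=\{p>0\}$, condition (1) gives $\operatorname{vol}(W\triangle(W+u))\le L^2|u|$. Take a grid of cubes of side $\varepsilon$, and let $W^\circ$ be the union of the cubes that $W$ fills by more than half. If $W$ fills a fraction $a$ of a cube, then $\min(a,1-a)\le2a(1-a)$. Summing over cubes,
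$$\operatorname{vol}(W\triangle W^\circ)\le\varepsilon^{-n}\int_{[-\varepsilon,\varepsilon]^n}\operatorname{vol}(W\triangle(W+u))\,\mathrm du\le C\varepsilon .$$
Hence $p\in\mathcal C_{W^\circ}$.

Shifting $W^\circ$ by $\varepsilon$ along an axis changes it by volume at most $C\varepsilon$. So it has at most $C\varepsilon^{1-n}$ boundary faces, and these faces determine it. The number $k$ of possible sets $W^\circ$ therefore satisfies $\log k\le C\varepsilon^{1-n}\log(1/\varepsilon)$. Choose $\varepsilon=(\log N/N)^{1/n}$, so that $\log(ek)/N\le C\varepsilon$. Theorem 3 and (5) give $\mathcal I_N(\mathcal F_L)\ge c/\varepsilon$.

*A least favorable mixture.* Write $w=(x,y)\in\mathbb R^{n-1}\times\mathbb R$ and let $v$ point along $y$. Divide $[-\frac12,\frac12]^{n-1}$ into cells of side $\varepsilon=1/\lceil N^{1/n}\rceil$. Give the cells independent heights $h_j$ with density $2(1-h)$ on $[0,1]$. Let $x$ be uniform and, in cell $j$, let $y$ be uniform on $\{|y|\le1+\varepsilon h_j\}$.

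Crossing a cell face changes the profile in $y$ by $O(\varepsilon)$ in $L^1$. These densities therefore have uniformly bounded variation and belong to $\mathcal F_L$. Their $N$-sample mixture $g$ is a limit in total variation of members of $\mathcal M_N$.

Given the $x$-coordinates, $g$ factorizes over cells. A cell with $k$ samples contributes $\Phi(\max_t|y_t|)$, where
$$\Phi(b)=\int_0^1\frac{2(1-h)\,\mathbf 1\{b\le1+\varepsilon h\}}{(2+2\varepsilon h)^k}\,\mathrm dh .$$
This function is constant for $b\le1$. For $b=1+\varepsilon u$ with $0<u<1$,
$$|\Phi'(b)|=\frac{2(1-u)}{\varepsilon(2b)^k},\qquad \Phi(b)\ge\frac{(1-u)^2}{(2+2\varepsilon)^k}.$$
The information per sample in that cell is thus
$$\int_1^{1+\varepsilon}\frac{\Phi'(b)^2}{\Phi(b)}\,2^kb^{k-1}\,\mathrm db\le\frac{4(1+\varepsilon)^k}{\varepsilon}.$$
For the cell containing the first sample, $k-1$ is binomial with parameters $N-1$ and $\varepsilon^{n-1}$. Hence $I_v(g)\le8e^{N\varepsilon^n}/\varepsilon\le CN^{1/n}$. ∎

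The cell construction follows a standard device in boundary estimation (Korostelev and Tsybakov, 1993). For $n\ge2$, the example shows that not knowing the noise law can raise the regret from polylogarithmic to polynomial. It also shows that the mixture in Definition 1 cannot be replaced by a worst single law.

## 5. Conclusions

We characterized the minimax regret of LQR, up to logarithmic factors, for all noise classes satisfying Assumption 2 and plant sets satisfying Assumption 1. One static quantity, the learnable Fisher information, governs both regret and estimation. The estimator depends on the class and is obtained by a nonconstructive separation argument, and the dependence of the constants on dimension is not tracked. Efficient estimators and sharp logarithmic factors remain open in this generality.

## Appendix A. Proof of Lemma 1

We may assume that the expected cost is finite. The Bellman equation telescopes to
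$$\mathrm{Reg}_t=\sum_{j<t}\mathbb E\,e_j^\top Ge_j-\mathbb E\,s_t^\top Ps_t ,$$
which proves the upper bound.

Put $J^\star=\operatorname{tr}(P\Sigma_w)$. Let $t_0\le T$ be the last time with $\mathbb E\,s_{t_0}^\top Qs_{t_0}\le J^\star+1$; it exists because $s_0=0$. Then $\mathrm{Reg}_{t_0}\ge c\mathcal E_{t_0}-C$. The next step lowers the regret by at most $J^\star$, and each later step raises it by at least one. Hence $\mathrm{Reg}_T\ge c\mathcal E_{t_0}+(T-t_0)-C$. Considering the cases $t_0\ge\lceil T/2\rceil$ and $t_0<\lceil T/2\rceil$ gives the lower bound. ∎

## Appendix B. Proof of the Lower Bounds

The main step shows that feedback cannot extract much more information than a fixed input. It uses the predictable sampling idea for exchangeable sequences (Kallenberg, 1988), which we prove in the form needed.

**Lemma 3 (Feedback shifts).** Let $M\ge3$, $N=\lfloor M/3\rfloor$, $\mathcal I_M<\infty$ and $\beta=c/(\mathcal I_M\log^2M)$, with $c$ small. There are $f\in\mathcal M_N$ and a unit vector $v$ with the following property. Let $w\sim f$ and
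$$y_t=w_t+b_t(y_0,\dots,y_{t-1})\,v,\qquad 0\le t<N,$$
where the $b_t$ are measurable and $\sum_tb_t^2\le\beta$ identically. Then the laws of $w$ and $y$ are within total variation $1/8$.

*Proof.* Choose $v$ and a smooth positive exchangeable $g$ on $M$ arguments, within $1/50$ of $\mathcal M_M$, with $I:=I_v(g)\le2\mathcal I_M$. Let $g_N$ be its marginal on $N$ arguments, and $f$ the marginal of the nearby mixture. Replacing $f$ by $g_N$ changes each of the two laws by at most $1/50$. So assume $w\sim g_N$.

Write $S_t=\partial_t\log g_N(w)$. For a sequence $u_t=u_t(w_0,\dots,w_{t-1})$, called predictable, put $S(u)=\sum_tu_tS_t$.

*Binary sequences.* Suppose $u_t\in\{0,1\}$ and $\sum_tu_t\le k$ for an integer $1\le k\le N$. We claim that
$$\mathbb E\,S(u)^2\le4kI. \tag{6}$$
Draw $x\sim g$ and fix disjoint index sets $\mathcal A_0,\mathcal A_1,\mathcal A_2$ of sizes $N,k,k$. Generate $w_t$ by reading the next unread entry of $x$ in $\mathcal A_{u_t}$. The set $\mathcal A_2$ is never read.

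The ordered list $\iota$ of indices read is a function of $w$. A given list is read exactly when $x_\iota\in E_\iota$, where the sets $E_\iota$ partition $(\mathbb R^n)^N$. By exchangeability each $x_\iota$ has density $g_N$, so $w$ has density $g_N$.

Let $X_i=\partial_i\log g(x)$. Integrating $\partial_ig$ over the unread entries shows that $\mathbb E[X_i\mid w]$ equals $S_t$ if $i$ is read at time $t$, and equals zero if $i$ is unread. Therefore
$$S(u)=\mathbb E\Big[\sum_{i\in\mathcal A_1}X_i-\sum_{i\in\mathcal A_2}X_i\ \Big|\ w\Big].$$
By exchangeability, the expression inside has second moment $2k(I-\mathbb EX_1X_2)\le4kI$. Jensen's inequality proves (6).

*General sequences.* Let $b$ be predictable with $\sum b_t^2\le\beta$. Expand its positive and negative parts in base two:
$$b_t=\sum_{j\in\mathbb Z}2^j(u_t^{j,+}-u_t^{j,-}).$$
Each digit sequence is predictable and has at most $\min\{N,\beta4^{-j}\}$ ones. By (6),
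$$\|S(b)\|_{L^2}\le4\sqrt I\sum_{j:\,4^j\le\beta}2^j\min\{N,\beta4^{-j}\}^{1/2}\le C\sqrt{\beta I}\,\log M. \tag{7}$$

*Interpolation.* For $\lambda\in[0,1]$, let $y_t=w_t+\lambda b_t(y_0,\dots,y_{t-1})v$. The map $y\mapsto w$ is a composition of shears, so it preserves Lebesgue measure. Hence $y$ has density $g_N(y-\lambda b(y)v)$. The derivative of this density in $\lambda$ has $L^1$ norm $\mathbb E|S(b)|$, where $b$ is now regarded as a predictable function of $w$. Integrating (7) over $\lambda$ bounds the total variation by $C\sqrt{\beta I}\log M$. This is at most $1/8-2/50$ when $c$ is small. ∎

We apply the lemma as follows. Fix a nominal plant $(A,B)$, a gain $K$ and a unit vector $q$. Draw $p$ from the finite prior that defines $f$. Let $\mathbb P_0$ and $\mathbb P_\delta$ be the laws of the seed and the first $N$ transitions under the nominal plant and under (3).

Under (3), the nominal residual is
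$$s_{t+1}-As_t-Ba_t=w_t+\delta q^\top(a_t+Ks_t)\,v .$$
Set this shift to zero from the first time that $\delta^2\sum_{j\le t}|a_j+Ks_j|^2>\beta$. This does not change the density of any trajectory in
$$\mathcal B=\Big\{\delta^2\sum_{t<N}|a_t+Ks_t|^2\le\beta\Big\}.$$
Applying Lemma 3 for each value of the seed gives
$$\mathbb P_\delta(\mathcal A)\ge\mathbb P_0(\mathcal A)-1/8\qquad\text{for every event }\mathcal A\subseteq\mathcal B. \tag{8}$$

*Proof of Theorem 1(ii).* The claim is trivial if $\mathcal I_M=\infty$. Otherwise take $K=K_0$ and an interior plant with $A-BK_0$ invertible. Let $\delta=c\sqrt{\beta/N}$, with $c$ so small that Markov's inequality gives $\mathbb P_0(\mathcal B)\ge7/8$. Since $\beta\le C$, the plant (3) lies in $\mathcal P$ for large $M$.

By Lemma 2, the two plants differ by at least $c'\delta$, and so do their gradients. Let $\mathcal A$ be the part of $\mathcal B$ on which the estimate is at distance less than $c'\delta/2$ from the nominal value. Either the estimator fails to be this accurate with $\mathbb P_0$-probability at least $1/4$, or $\mathbb P_0(\mathcal A)\ge5/8$. In the second case (8) gives $\mathbb P_\delta(\mathcal A)\ge1/2$, and on $\mathcal A$ the estimator errs by at least $c'\delta/2$ for the plant (3). Since $\delta\ge c\,r_M/\log M$, some density in the prior gives the claim. ∎

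*Proof of the lower bound in Theorem 2.* Fix $M\le T$. We may assume that $\mathcal I_M<\infty$ and that $M$ exceeds a large constant, since otherwise $Mr_M\le C$. Take an interior plant with $A$ invertible, and $K=K^\star$. By Lemma 2, $\|K_\delta-K\|\ge c\delta$ for small $\delta$, uniformly in $v$.

Condition (1) implies that every slab of some fixed width $c$ has noise probability at most $1/2$. Indeed, three adjacent slabs are disjoint and have nearly equal probabilities. Apply this conditionally at each time, in the top right singular direction of $K_\delta-K$. Comparison with a binomial variable shows that the event
$$\mathcal D=\Big\{\sum_{t<N}|(K_\delta-K)s_t|^2\ge c_1\delta^2N\Big\}$$
has $\mathbb P_0$-probability at least $7/8$.

Choose $\delta^4=4\beta/(c_1N)$, which is small for large $M$. Suppose the prior average of $\mathcal E_N$ for the nominal plant is at most $\beta/(8\delta^2)$. Then $\mathbb P_0(\mathcal B\cap\mathcal D)\ge3/4$, and (8) gives $\mathbb P_\delta(\mathcal B\cap\mathcal D)\ge5/8$. On this event,
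$$\sum_{t<N}|a_t+K_\delta s_t|^2\ge\tfrac12c_1\delta^2N-\beta/\delta^2=\beta/\delta^2 .$$
So, whether or not the supposition holds, some instance has
$$\mathcal E_N\ge\frac{\beta}{8\delta^2}=\frac{\sqrt{c_1N\beta}}{16}\ge\frac{c\,Mr_M}{\log M}.$$
Since $N\le T/2$ and $Mr_M\le C\sqrt T$, Lemma 1 and maximization over $M$ complete the proof. ∎

## Appendix C. Proof of the Upper Bounds

We use the following separation theorem (Kraft, 1955; Le Cam, 1986). If the convex hulls of two families of densities are at total variation distance at least $\eta$, there is a measurable $\phi$ with values in $[0,1]$ such that $\int\phi f_2-\int\phi f_1\ge\eta$ for all $f_1$ in the first family and $f_2$ in the second. We combine the resulting tests as in Le Cam (1986) and Birgé (2006). Write $\bar r_M=r_M+1/M$.

**Lemma 4 (Closed-loop estimation).** Fix $C_0$ and $\varrho<1$. Let $1\le M\le T$, $T\ge2$ and $l=\lceil C\log T\rceil$, with $C$ large enough depending also on $C_0$ and $\varrho$. Consider
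$$s_{t+1}=Fs_t+Uz_t+w_t,$$
with $z_t$ i.i.d. uniform on $[-1,1]^m$. There is an estimator of $\Psi=[F\ U]$, based on $Ml^3$ steps, whose error is at most $4\bar r_M$ with probability at least $1-T^{-5}$. This holds whenever $p\in\mathcal F$, $|s_0|\le T$, $\|U\|\le C_0$ and $\|F^t\|\le C_0\varrho^t$ for all $t$.

*Proof.* Put $Z=Tl$. By enlarging the constant in $l$, we can make $l/\log Z$ as large as needed. All exponents of $Z$ below are independent of $l$. We call a probability negligible if it is at most $T^{-5}/4$.

*Step 1: Reduction to independent regression.* Divide time into blocks of length $l$ and keep the last transition of each. This gives $Ml^2$ pairs $\xi=(s_t,z_t)$ and $y=s_{t+1}=\Psi\xi+w_t$.

The retained state equals $F^{l-1}s_{\rm start}+\tilde s$. Here $\tilde s$ depends only on the noise and inputs within its block, and it contains $w_{t-1}$ as an independent summand. Let $\nu$ be the law of $(\tilde s,z_t)$. Given the past at the start of the block, (1) shows that the law of $\xi$ is within $L|F^{l-1}s_{\rm start}|^\kappa$ of $\nu$ in total variation. Summing the expectations of these errors gives a negligible total.

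Next, take a net of mesh $Z^{-C}\le1/M$ in the bounded set of possible $\Psi$, and let $\Psi^\circ$ be a nearest net point. By (1), replacing $\Psi$ by $\Psi^\circ$ in the equation for $y$ also costs a negligible amount when the exponent is large. We may therefore assume that
$$y_i=\Psi^\circ\xi_i+w_i,$$
where the $\xi_i$ are i.i.d. with law $\nu$ and independent of the i.i.d. $w_i\sim p$. Split the data into $l$ batches, each consisting of $M$ groups of $l$ pairs.

*Step 2: The regressors are spread out.* Shifting by $\pi\omega/|\omega|^2$ in (1) shows that the characteristic function of $p$ is at most $C|\omega|^{-\kappa}$ in modulus. The same holds for the uniform law. Hence the characteristic function of $\nu$ has modulus at most $1/4$ for $|\omega|\ge C_1$.

Let $\varphi$ be the empirical characteristic function of the $l$ regressors in one group. We claim that for any fixed exponent $C_2$, except with negligible probability, every group satisfies
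$$|\varphi(\omega)|^2\le1-c_2\min\{1,|\omega|^2\}\qquad\text{for all }|\omega|\le Z^{C_2}, \tag{9}$$
where $c_2$ does not depend on $C_2$.

By Markov's inequality, all regressors are bounded by a power of $Z$, and this bounds the Lipschitz constant of $\varphi$. Apply Hoeffding's inequality on a net of polynomial size, with a union bound over groups. This gives $|\varphi|\le1/2$ on $C_1\le|\omega|\le Z^{C_2}$. For smaller $\omega$, iterate the standard inequality $1-|\varphi(2\omega)|^2\le4(1-|\varphi(\omega)|^2)$ until the frequency lies in this range. This proves (9).

*Step 3: Distant parameters can be separated.* Fix a batch whose regressors $\xi_{j,i}$, $j\le M$, $i\le l$, satisfy (9). Fix net points $\Psi_1,\Psi_2$ such that $D=\Psi_2-\Psi_1$ has $\|D\|\ge3\bar r_M$.

Condition on the regressors. The residuals $y-\Psi_1\xi$ have law $p^{\otimes Ml}$ under $\Psi_1$. Under $\Psi_2$ they have this law translated by $(D\xi_{j,i})$. We claim that the convex hulls of these two families, as $p$ ranges over $\mathcal F$, are at distance at least a constant $\eta>0$.

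Suppose instead that two mixtures are within $\eta$. Keep one coordinate $i_j$ from each group. By exchangeability, there are $f,f'\in\mathcal M_M$, independent of the selection, such that $f$ is within $\eta$ of the translate of $f'$ by $(D\xi_{j,i_j})_{j\le M}$. The inner product of the square roots of these two densities is then at least $1-\eta$.

Let $\chi$ be the unitary Fourier transform of $\sqrt f$, so that $|\chi|^2$ is a probability density in $\omega=(\omega_1,\dots,\omega_M)$. Apply Plancherel's identity, average over independent uniform selections $i_j$, and use Cauchy–Schwarz. This gives
$$\int|\chi(\omega)|^2\prod_{j=1}^M|\varphi_j(D^\top\omega_j)|^2\,\mathrm d\omega\ge(1-\eta)^2, \tag{10}$$
where $\varphi_j$ belongs to group $j$.

Very high frequencies contribute little. By (1) and Plancherel,
$$\int|\chi|^2\,|1-e^{\mathrm i\omega_j^\top u}|^2\le L|u|^\kappa .$$
Averaging over $u\sim\mathcal N(0,b^{-2}I)$ shows that $\{|\omega_j|>b\}$ has $|\chi|^2$-mass at most $Cb^{-\kappa}$. Choose $b$ to be a power of $Z$ with $CMb^{-\kappa}\le\eta$, and choose $C_2$ so that $b\|D\|\le Z^{C_2}$.

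If all $|\omega_j|\le b$ and $\sum_j|D^\top\omega_j|^2>1$, then (9) bounds the product in (10) by $e^{-c_2}$. Consequently, the set $\{\sum_j|D^\top\omega_j|^2>1\}$ has mass at most
$$\eta+\frac{2\eta}{1-e^{-c_2}},$$
which is at most $10^{-4}$ when $\eta$ is small.

Let $v$ be a top left singular vector of $D$. Since $|D^\top\omega_j|\ge\|D\|\,|v^\top\omega_j|$, the set
$$\Omega=\Big\{\omega:\ \sum_j(v^\top\omega_j)^2\le\|D\|^{-2}\Big\}$$
has mass at least $1-10^{-4}$. Let $\psi$ be the inverse Fourier transform of $\chi\mathbf 1_\Omega$. It is real and invariant under permutations, so $g=\psi^2/\|\psi\|_2^2$ is an exchangeable density.

For real unit vectors $a,a'\in L^2$, Cauchy–Schwarz gives $\frac12\int|a^2-a'^2|\le(1-\langle a,a'\rangle^2)^{1/2}$. Hence
$$\mathrm{TV}(f,g)\le(1-\|\psi\|_2^2)^{1/2}\le1/100 .$$
By symmetry and Plancherel,
$$I_v(g)=\frac{4}{M\|\psi\|_2^2}\int_\Omega|\chi|^2\sum_j(v^\top\omega_j)^2\le\frac4{M\|D\|^2}.$$
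Definition 1 now gives $\|D\|\le2r_M$, a contradiction. The claim follows.

*Step 4: Combining tests.* By the separation theorem and centering, each batch yields a statistic in $[-1,1]$ with conditional mean at most $-\eta/2$ under $\Psi_1$ and at least $\eta/2$ under $\Psi_2$, for every $p\in\mathcal F$. By (1), the same statistic has margins $\eta/4$ for all sufficiently close regressors. It can therefore be chosen piecewise constant, and hence measurable, in the regressors.

Let the sign of its sum over the $l$ batches decide between $\Psi_1$ and $\Psi_2$. By Hoeffding's inequality, the decision is wrong with conditional probability at most $e^{-cl}$ if either is the true parameter.

Output any net point that wins against all net points at distance at least $3\bar r_M$, or an arbitrary net point if there is none. The net has polynomial size, so $\Psi^\circ$ wins all its tests except with negligible probability. The output is then within $3\bar r_M$ of $\Psi^\circ$, and within $4\bar r_M$ of $\Psi$. The four negligible errors sum to at most $T^{-5}$. ∎

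*Proof of Theorem 1(i).* Apply Lemma 4 with $T=M$, $F=A-BK_0$ and $U=B$. Recover $(A,B)$ and take a nearest point of $\mathcal P$, which at most doubles the error. The quantities in (2) are Lipschitz on $\mathcal P$, so evaluating them at this estimate proves the claim. ∎

*Proof of the upper bound in Theorem 2.* By compactness, there are $\rho_0>0$, $C_0$ and $\varrho<1$ with the following property for every plant in $\mathcal P$. Any product of $t$ matrices $A-BK$ with $\|K-K^\star\|\le\rho_0$ has norm at most $C_0\varrho^t$, because $P$ is a common Lyapunov matrix. We may assume that $(A-BK_0)^t$ obeys the same bound and that $\|B\|\le C_0$.

*The controller.* Let $M_j=2^jM_0$, for a large constant $M_0$. Epoch $j\ge0$ lasts $M_jl^3$ steps and applies
$$a_t=-K_js_t+\sigma_jz_t,\qquad \sigma_j^2=\bar r_{M_j}.$$
At its end, use Lemma 4 to estimate $F=A-BK_j$ and $U=\sigma_jB$. Set $\hat B=\hat U/\sigma_j$ and $\hat A=\hat F+\hat BK_j$, and take a nearest point of $\mathcal P$. Let $K_{j+1}$ be the optimal gain of that plant, which is the limit of Gauss–Newton updates from $K_0$ (Hewer, 1971). All gains are therefore bounded. From the first time $t_1$ at which $|s_t|>T$, apply $a_t=-K_0s_t$ for the remaining steps.

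*Accuracy of the gains.* If the estimate has the accuracy of Lemma 4, then
$$\|K_{j+1}-K^\star\|\le C\bar r_{M_j}/\sigma_j=C\sigma_j. \tag{11}$$
Since $\bar r_M\le C/\sqrt M$, we can choose $M_0$ so that $\sigma_j\le1$ and the right side of (11) is at most $\rho_0$.

Let $t_2$ be the first time at which a gain violating (11) is installed. Apply Lemma 4 conditionally at the start of each epoch that begins before $\min(t_1,t_2)$, continuing that epoch without the fallback for the purpose of the analysis. A union bound gives $\mathbb P(t_2<T)\le T^{-4}$.

For $t\le\min(t_1,t_2)$, stability gives
$$|s_t|\le X_t:=C\sum_{i<t}\varrho^{t-1-i}(1+|w_i|),\qquad \mathbb EX_t^4\le C .$$

*The regret.* We split $\mathcal E_T$ into three parts.

Before $\min(t_1,t_2)$, epoch $0$ contributes at most $Cl^3$. The sequence $\bar r_M$ is nonincreasing, and a completed epoch $j-1$ has $M_{j-1}\le T$. By (11), each later epoch $j$ therefore contributes at most
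$$Cl^3M_j\bar r_{M_{j-1}}\le Cl^3(1+\Gamma_T).$$
There are at most $C\log T$ epochs.

For $t_2\le t<t_1$, we have $|e_t|\le CT$. These times contribute at most $CT^3\,\mathbb P(t_2<T)\le C$.

From $t_1$ on, stability under $K_0$ bounds the contribution by $C\,\mathbb E\big[(|s_{t_1}|^2+T)\mathbf 1\{t_1<T\}\big]$. On $\{t_1\le t_2\}$,
$$|s_{t_1}|^2+T\le2|s_{t_1}|^4/T^2\le2T^{-2}\sum_{t<T}X_t^4,$$
which has bounded expectation. On $\{t_2<t_1\}$, we have $|s_{t_1}|\le CT+|w_{t_1-1}|$. Since $w_t$ is independent of $\{t_2\le t\}$, this case contributes at most $CT^2\,\mathbb P(t_2<T)\le C$.

Hence $\mathcal E_T\le C(1+\Gamma_T)\log^4T$, and Lemma 1 completes the proof. ∎

## Appendix D. Proof of Theorem 3

If $d_H^2(g,p)\le10^{-4}/N$, then $\mathrm{TV}(g^{\otimes N},p^{\otimes N})\le\sqrt N\,d_H(g,p)\le1/100$ and $I_v(g^{\otimes N})=I_v(g)$. This proves the upper bound.

For the lower bound, let $g$ be smooth, positive and exchangeable, with $I_v(g)<\infty$ and $\mathrm{TV}(g,f)\le1/50$ for some $f\in\mathcal M_N$. Write $f=\sum_j\pi_jf^j$, where $f^j$ is a mixture of products of densities in $\mathcal C_j$. Draw $j\sim\pi$ and then $w\sim f^j$. A subscript $t$ denotes the conditional density of $w_t$ given the earlier samples. By convexity, $f^j_t\in\mathcal C_j$. We establish three bounds.

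First, the chain rule for relative entropy, used as in Yang and Barron (1999), gives
$$\mathbb E\sum_td_H^2(f_t^j,f_t)\le\sum_j\pi_j\,\mathrm{KL}(f^j\|f)\le\log k .$$
So this sum is at most $10\log k$ with probability at least $0.9$.

Second, put $\alpha_t=\int\sqrt{f_tg_t}\le\exp(-d_H^2(f_t,g_t)/2)$. Successive conditioning shows that $\sqrt{g(w)/f(w)}\big/\prod_t\alpha_t$ has mean one under $f$. It is therefore at most $10$ with probability at least $0.9$. Also, $g(w)\ge f(w)/2$ with probability at least $0.96$. With probability at least $0.86$, we thus have
$$\sum_td_H^2(f_t,g_t)\le2\log(10\sqrt2)<6 .$$

Third, exchangeability and marginalization give $\mathbb E_g\sum_tI_v(g_t)\le NI_v(g)$. So this sum is at most $10NI_v(g)$ with $g$-probability at least $0.9$, and with $f$-probability at least $0.88$.

Some outcome satisfies all three bounds. For that outcome,
$$\sum_td_H^2(f^j_t,g_t)\le20\log k+12,\qquad \sum_tI_v(g_t)\le10NI_v(g).$$
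By Markov's inequality over $t$, some $t$ has both
$$d_H^2(f_t^j,g_t)\le\frac{60\log(ek)}{N}\qquad\text{and}\qquad I_v(g_t)\le30\,I_v(g).$$
Taking the infimum over $g$ and $v$ proves the lower bound. ∎
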